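\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xs}{X^\star}
\newcommand{\Us}{U^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Non-square matrix sensing at the information limit:\\ the sharp threshold for spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a rank-$r$ matrix of size $m\times n$ from $p$ Gaussian measurements, by least squares over the factors of $UV^\top$. When $m/n\to0$, we prove that there are no spurious local minima as soon as $p\ge(1+o(1))\,r(m+n-r)$, for every rank and condition number. This is the information-theoretic limit, and for $r\ll m$ it is half of what nuclear norm minimization requires. For $r\ll m\ll n$ we also find the exact second-order term: the worst-case threshold is
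\[
p=rn+(1+o(1))\Big(\tfrac43\,r(r^2+2)\,mn^2\log\tfrac nm\Big)^{1/3}.
\]
Just below it, a perfectly conditioned target has exponentially many spurious local minima.
\end{abstract}

\section{Introduction and Problem Formulation}
Let $1\le r\le m\le n$. A matrix $\Xs\in\R^{m\times n}$ of rank at most $r$ is observed through $b=\A(\Xs)+w\in\R^p$, where $\A$ is linear and $w$ is noise. The Burer--Monteiro approach \cite{BM} estimates it by solving
\begin{equation}\label{eq:obj}
\underset{U\in\R^{m\times r},\,V\in\R^{n\times r}}{\text{minimize}}\quad
\underbrace{\|\A(UV^\top)-b\|_2^2}_{f(U,V)}+\underbrace{\lambda\|U^\top U-V^\top V\|_F^2}_{g(U,V)},\qquad\lambda\ge0 .
\end{equation}
Park, Kyrillidis, Caramanis and Sanghavi \cite{PKCS} asked whether passing to factors creates spurious local minima. For noiseless data they proved that it does not, provided $\A$ has the restricted isometry property (RIP) with a small constant. For Gaussian $\A$ this takes $Cr(m+n)$ measurements \cite{CP}, with a large constant $C$. At such sample sizes convex relaxation succeeds as well. The result therefore does not say how many measurements the factorization costs, compared with the convex method or with the number $r(m+n-r)$ of unknowns.

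\textit{Contributions:} We determine this cost for matrices that are far from square. \emph{To first order it is zero: with no change to the objective and no knowledge of the spectrum of $\Xs$, problem \eqref{eq:obj} is free of spurious local minima at $(1+o(1))\,r(m+n-r)$ measurements.} The second-order cost is positive, and we identify it with its exact constant. It is of order $r(mn^2\log(n/m))^{1/3}$.

\paragraph{Related work.}
The result of \cite{PKCS} extends the PSD analysis of \cite{BNS}. Its RIP constant was improved in \cite{GJZ,ZLTW}, and $\delta_{2r}<1/2$ is now known to be the sharp condition \cite{Zhang,MZ}. McRae \cite{McRae} obtains landscape guarantees beyond RIP, and St\"oger and Zhu \cite{SZ} analyze spectrally initialized gradient descent in the PSD case. The sample sizes in these works are determined at best up to constant factors.

The phase transition of nuclear norm minimization is known precisely \cite{DGM,ALMT}. Recovery close to the information limit has been observed for hard thresholding \cite{TW} and for message passing with tuned shrinkage \cite{RG}. McRae and Zhang \cite{MZ} ask how the convex and non-convex approaches compare under statistical models. To our knowledge, no earlier result shows that the landscape of \eqref{eq:obj} is benign below the convex threshold, or locates its transition.

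Our proofs use variable projection \cite{GP}. The lower bound follows the picture of the random energy model \cite{Derrida}, and uses Frieze's idea \cite{Frieze} of improving a weak second moment estimate by concentration.

\subsection{Assumptions and Definitions}
Throughout, $(\A(X))_i=\ip{A_i}{X}$, where the entries of $A_1,\dots,A_p$ are independent $N(0,1)$ variables. The noise is $w=\sigma\zeta$, with $\sigma\ge0$ and $\zeta\sim N(0,I_p)$ independent of $\A$. The target $\Xs$ is deterministic. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $c,C$ for positive absolute constants. A matrix is \emph{orthonormal} if its columns are.

\begin{definition}
A second-order point of a function is a point with zero gradient and positive semidefinite Hessian. A local minimum is spurious if it is not global.
\end{definition}

We use the following standard facts; see \cite{DS} for (i), \cite{Ver} for (ii), and \cite[Example 2.12]{BLM} for the argument giving (iii).

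\begin{proposition}\label{prop:facts}
Let $\Gamma\in\R^{p\times q}$ and $\xi\in\R^p$ be standard Gaussian.
\begin{enumerate}
\item[(i)] If $q\le p$, each of the events $\sigma_{\min}(\Gamma)<\sqrt p-\sqrt q-t$ and $\|\Gamma\|>\sqrt p+\sqrt q+t$ has probability at most $e^{-t^2/2}$.
\item[(ii)] (Chevet) With probability at least $1-e^{-t^2/2}$,
\[
\|H_1\Gamma H_2\|\le C(\|H_1\|_F\|H_2\|+\|H_1\|\|H_2\|_F)+t\|H_1\|\|H_2\|.
\]
\item[(iii)] For symmetric $Q$, $\ \Pr\big(\xi^\top Q\xi>\tr Q+2\|Q\|_F\sqrt y+2\|Q\|y\big)\le e^{-y}$.
\end{enumerate}
\end{proposition}

We also use two volume bounds. A subset of the unit ball of a $q$-dimensional normed space has a $\delta$-net of size $(3/\delta)^q$, for $\delta\le1$. Next, for $r\le q$, in $\R^{q\times r}$,
\begin{equation}\label{eq:vol}
\mathrm{vol}\{\|Y\|\le1\}\ \ge\ c^{\,qr}\,\mathrm{vol}\{\|Y\|_F\le\sqrt r\},
\end{equation}
because a Gaussian $Y$ satisfies $\|Y\|\le C\|Y\|_F/\sqrt r$ with probability at least $1/2$.

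\subsection{Problem Re-formulation}
We first remove the regularizer. The arguments are essentially known; compare \cite{BM,ZLTW}.

\begin{proposition}\label{prop:red}
\begin{enumerate}
\item[(i)] If $(U,V)$ is a second-order point of $f$ and $U$ or $V$ has rank less than $r$, then $UV^\top$ minimizes $\|\A(X)-b\|_2$ over all $X$.
\item[(ii)] If $(U,V)$ is a second-order point of $f+g$, then $UV^\top=\tilde U\tilde V^\top$ for a second-order point $(\tilde U,\tilde V)$ of $f$ with $\tilde U$ orthonormal.
\item[(iii)] If $(U,V)$ is a local minimum of $f$ and $UV^\top$ has rank $r$, then some factorization of $UV^\top$ is a local minimum of $f+g$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Suppose $Va=0$ for a unit vector $a$. Along the direction $(ua^\top,va^\top)$, the quadratic coefficient of $f$ is
\[
\|\A(Uav^\top)\|_2^2+2\ip{\A^*(\A(UV^\top)-b)}{uv^\top}.
\]
This is nonnegative and affine in $u$, so $\A^*(\A(UV^\top)-b)=0$. The case $Ua=0$ is symmetric.

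(ii) Let $\lambda>0$ and $D=U^\top U-V^\top V$. The function $f$ is invariant under $(U,V)\mapsto(US,VS^{-\top})$. So the derivative of $f+g$ in the direction $(UD,-VD)$ is $4\lambda(\|UD\|_F^2+\|VD\|_F^2)$. It vanishes, hence $D^2=0$, $D=0$ and $\nabla f=0$.

The directions $(US,-VS)$ with $S$ symmetric now lie in the kernel of $\nabla^2f$. To first order they change $D$ by $2(SU^\top U+U^\top US)$. The first-order change of $D$ in any direction has zero compression to $\ker U=\ker V$, so a suitable $S$ cancels it. On the corrected direction the Hessian form of $g$ is zero. Hence $\nabla^2f\succeq0$, which also holds trivially when $\lambda=0$. If $U$ has full rank, make it orthonormal using the invariance. Otherwise (i) shows that every factorization of $UV^\top$ minimizes $f$.

(iii) Use the invariance to move to a factorization with $g=0$.
\end{proof}

Next we eliminate most of the long factor $V$. By rotation invariance we may assume $\Xs=[M,\ 0]$ with $M\in\R^{m\times r}$. Put
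\[
\nu=n-r,\qquad N=r\nu,\qquad k=p-N,\qquad z=k/p,\qquad \ell=\log(e/z).
\]
Let $T\in\R^{r\times r}$ be the first $r$ rows of $V$, and let $V'\in\R^{\nu\times r}$ be the rest. Define the linear maps
\[
B_U(V')=\A([0,\ UV'^\top]),\qquad \G(Y,t)=\A([Y,\ 0])+t\zeta .
\]
The $p\times N$ matrix $B_U$ is linear in $U$, and is standard Gaussian when $U$ is orthonormal. The $p\times(mr+1)$ matrix $\G$ is standard Gaussian and \emph{independent of all the $B_U$}. We identify $Y$ with $(Y,0)$. The residual is
\[
b-\A(UV^\top)=\G x-B_UV',\qquad x=(M-UT^\top,\ \sigma).
\]
Let $P_U$ be the orthogonal projector onto $\mathrm{range}(B_U)^\perp$. It depends only on the column space of $U$. When $B_U$ is injective, $\tr P_U=k$, the optimal $V'$ is $B_U^+\G x$, and
\begin{equation}\label{eq:reduced}
\min_{V'}f=k\,\ip{x}{\Sigma_Ux},\qquad \Sigma_U=\tfrac1k\,\G^\top P_U\G .
\end{equation}
If $\Sigma_U$ were the identity, \eqref{eq:reduced} would be the factorization of a fully observed matrix. The question is how fast $\Sigma_U$ varies with $U$.

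\section{Main Results}
Our first theorem holds for all dimensions and ranks.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ such that the following holds. If
\begin{equation}\label{eq:p}
p\ \ge\ rn+C_0\,r\,(mn^2)^{1/3}\log(en/m),
\end{equation}
then, with probability at least $1-(en/m)^{-rm}$, every second-order point of \eqref{eq:obj}, for every $\lambda\ge0$, satisfies
\[
\|UV^\top-\Xs\|_F^2\ \le\ C\sigma^2\,\frac{p}{p-rn}.
\]
\end{theorem}

Since $rn\le r(m+n-r)$, we obtain the following.

\begin{corollary}\label{cor:limit}
For every $\varepsilon>0$ there is $K_\varepsilon$ with the following property. Let $\sigma=0$, $n\ge K_\varepsilon m$ and $p\ge(1+\varepsilon)\,r(m+n-r)$. Then, with probability at least $1-(en/m)^{-rm}$, every second-order point of \eqref{eq:obj} has $UV^\top=\Xs$.
\end{corollary}

The exponent $1/3$ in \eqref{eq:p} is the true one. Define
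\[
k_\star=\Big(\tfrac43\,r(r^2+2)\,mn^2\log\tfrac nm\Big)^{1/3}.
\]

\begin{theorem}\label{thm:sharp}
Let $\sigma=0$ and $\lambda\ge0$, and suppose $r/m\to0$ and $m/n\to0$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(a)] Fix $\alpha>1$, let $p\ge rn+\alpha k_\star$, and let $\Xs$ be any matrix of rank at most $r$. Then every second-order point of \eqref{eq:obj} has $UV^\top=\Xs$.
\item[(b)] Fix $0<\alpha<1$ and $0<\varepsilon<1-\alpha^3$. Let $p=rn+\lfloor\alpha k_\star\rfloor$, and let $\Xs$ have $r$ equal nonzero singular values. Then \eqref{eq:obj} has at least $(n/m)^{(1-\alpha^3-\varepsilon)rm/6}$ spurious local minima with distinct products $UV^\top$.
\end{enumerate}
\end{theorem}

\begin{remark}[Noiseless matrix sensing]
No method can identify a general rank-$r$ matrix from fewer than $r(m+n-r)$ measurements, so Corollary \ref{cor:limit} is optimal to first order. The transition of nuclear norm minimization \cite{ALMT} is, to leading order, at
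\[
r(m+n-r)+\min_t\Big(rt^2+\E\sum_i(s_i-t)_+^2\Big),
\]
where the $s_i$ are the singular values of an $(m-r)\times(n-r)$ Gaussian matrix. For $r\ll m\ll n$ they are all $(1+o(1))\sqrt n$, and the transition is at $(2+o(1))rn$. In this regime, factorization halves the number of measurements.
\end{remark}

\begin{remark}[Comparison with RIP]
Let $m\ge2r$ and $n\to\infty$. On matrices supported on $2r$ fixed rows, $\A$ acts as a $p\times2rn$ Gaussian matrix. The extreme singular values of that matrix show that $\delta_{2r}<1/2$, under any scaling, forces $p\ge(2(2+\sqrt3)^2-o(1))\,rn$. Thus even the sharp RIP condition needs more than $27rn$ measurements. RIP does cover all targets at once, whereas our statements concern a target fixed in advance.
\end{remark}

\begin{remark}[Noisy matrix sensing]
If the column space of $\Xs$ were known, least squares would have mean squared error $\sigma^2rn/(p-rn-1)$. For $p\le2rn$, Theorem \ref{thm:main} says that every second-order point matches this up to a constant.
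\end{remark}

\begin{remark}[Nearly square matrices]
For bounded $n/m$, Theorem \ref{thm:main} gives $p=O(rn)$. We do not determine the sharp constant in that case.
\end{remark}

\section{Proof of Main Results}
We first bound the derivatives of $\Sigma_U$, and then show that a spurious second-order point needs a large second derivative. This gives Theorem \ref{thm:main}. Theorem \ref{thm:sharp} follows from computing how large that second derivative can be.

\subsection{Derivatives of $P_U$ and $\Sigma_U$}
Write $P^{(i)}_{U,\Delta}$ and $\Sigma^{(i)}_{U,\Delta}$ for the $i$-th derivatives of $P_{U+t\Delta}$ and $\Sigma_{U+t\Delta}$ at $t=0$. Since $\tr P_U$ is constant, $P^{(i)}_{U,\Delta}$ has trace zero for $i\ge1$.

\begin{lemma}\label{lem:der}
Suppose $0<\eta\le c\sqrt z$ and $\eta^2k\ge C\,rm\log(e/\eta)$. With probability at least $1-e^{-\eta^2k}$, the following hold for all $U$ with singular values in $[\frac12,2]$, all $\|\Delta\|\le1$, and $i=1,2,3$:
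\begin{enumerate}
\item[(a)] $B_U$ is injective and $\|B_U^+\G\|^2\le C/z$;
\item[(b)] $\|P^{(i)}_{U,\Delta}\|\le C(\ell/z)^{i/2}$ and $\|P^{(i)}_{U,\Delta}\|_F\le C\sqrt k\,(\ell/z)^{i/2}$;
\item[(c)] $\|\Sigma_U-I\|\le C\eta$ and $\|\Sigma^{(i)}_{U,\Delta}\|\le C\eta\,(\ell/z)^{i/2}$.
\end{enumerate}
\end{lemma}
By polarization, the same bounds hold for mixed derivatives. The proof is in Section \ref{sec:der}.

\subsection{Optimality conditions}
A \emph{test frame} of size $j\in\{1,\dots,r\}$ at an orthonormal $U$ is a pair of orthonormal matrices $W\in\R^{m\times j}$ and $Z\in\R^{r\times j}$ with $U^\top W=0$. For each orthogonal $j\times j$ matrix $O$, it defines a direction $\Delta_O=WOZ^\top$ with $\|\Delta_O\|=1$.

\begin{lemma}\label{lem:opt}
Let $(U,V)$ be a second-order point of $f$, with $U$ orthonormal and $B_U$ injective. Let $h=\|x\|_2$. Suppose that $\|\Sigma_U-I\|\le\varepsilon\le1$, and that $\|\Sigma^{(1)}_{U,\Delta}\|\le\varepsilon$ whenever $\|\Delta\|\le1$. Then either $\|M-UT^\top\|_F^2\le C\varepsilon h^2$, or there is a test frame such that, for every $O$,
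\begin{equation}\label{eq:need}
\tfrac12\ip{x}{\Sigma^{(2)}_{U,\Delta_O}x}\ \ge\ \|M-UT^\top\|_F^2-C\varepsilon h^2 .
\end{equation}
\end{lemma}
\begin{proof}
Stationarity in $V'$ gives $V'=B_U^+\G x$. So $(U,T)$ is a second-order point of \eqref{eq:reduced}. Let $R\in\R^{m\times r}$ be the matrix component of $\Sigma_Ux$, so that $\|R-(M-UT^\top)\|_F\le\varepsilon h$. Along $(U+t\Delta,T+tS)$, the vector $x$ becomes $x-tY-t^2\Delta S^\top$, where $Y=\Delta T^\top+US^\top$.

\emph{First-order condition.} It reads $2\ip RY=\ip{x}{\Sigma^{(1)}_{U,\Delta}x}$. Taking first $\Delta=0$ and then $S=0$ gives
\[
U^\top R=0,\qquad \|RT\|_*\le\varepsilon h^2/2 .
\]
Put $\Phi=R^\top R$ and $\Psi=TT^\top$. The Powers--St{\o}rmer inequality \cite{PS} states that $\|\Phi-\Psi\|_*\ge\|\Phi^{1/2}-\Psi^{1/2}\|_F^2$. Therefore the positive part of $\Phi-\Psi$ satisfies
\[
\tr(\Phi-\Psi)_+=\tfrac12\big(\|\Phi-\Psi\|_*+\tr\Phi-\tr\Psi\big)\ge\tr\Phi-\tr(\Phi^{1/2}\Psi^{1/2})\ge\|R\|_F^2-\|RT\|_* .
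\]
The right side is at least $\|M-UT^\top\|_F^2-3\varepsilon h^2$. Let $j$ be the number of positive eigenvalues of $\Phi-\Psi$. If $j=0$, the first alternative holds.

Otherwise $R$ has rank at least $j$. Let $W$ contain its top $j$ left singular vectors, which are orthogonal to $U$. Let $Z$ contain the bottom $j$ right singular vectors of $T$. Ky Fan's principle gives, for $\Delta=\Delta_O$,
\begin{equation}\label{eq:gap}
\|R^\top\Delta\|_F^2-\|\Delta T^\top\|_F^2=\|R^\top W\|_F^2-\|TZ\|_F^2\ \ge\ \tr(\Phi-\Psi)_+\ \ge\ 0 .
\end{equation}

\emph{Second-order condition.} It reads
\[
\ip{Y}{\Sigma_UY}-2\ip{R}{\Delta S^\top}-2\ip{Y}{\Sigma^{(1)}_{U,\Delta}x}+\tfrac12\ip{x}{\Sigma^{(2)}_{U,\Delta}x}\ge0 .
\]
Take $\Delta=\Delta_O$ and $S=R^\top\Delta$. Then $\ip R{\Delta S^\top}=\|R^\top\Delta\|_F^2$. By \eqref{eq:gap},
\[
\|Y\|_F^2=\|\Delta T^\top\|_F^2+\|R^\top\Delta\|_F^2\le2\|R\|_F^2\le8h^2.
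\]
So the first three terms sum to at most $-\tr(\Phi-\Psi)_++C\varepsilon h^2$, which proves \eqref{eq:need}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\Lambda=\log(en/m)$, and note that $k\ge p-rn$. If $k\ge N$, then $z\ge\frac12$, $\ell\le2$ and $k\ge C_0rm\Lambda$. If $k<N$, then $p\le2rn$, so $z\ge(m/n)^{1/3}$, $\ell\le\Lambda$ and $kz^2\ge C_0^3rm\Lambda^3/4$. In both cases
\[
\ell\le2\Lambda,\qquad kz^2/\ell^2\ge C_0\,rm\Lambda/16 .
\]
Take $\eta=c_0z/\ell$, with $c_0$ a small constant. If $C_0$ is large in terms of $c_0$, then Lemma \ref{lem:der} applies and $\eta^2k\ge rm\Lambda$. It bounds $\Sigma_U-I$ and the first two derivatives of $\Sigma_U$ by $Cc_0$.

By Proposition \ref{prop:red}(ii), it suffices to consider a second-order point of $f$ with $U$ orthonormal. Either alternative of Lemma \ref{lem:opt} gives
\[
\|M-UT^\top\|_F^2\le Cc_0h^2\le h^2/2.
\]
Since $h^2=\|M-UT^\top\|_F^2+\sigma^2$, we get $h^2\le2\sigma^2$. Finally,
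\[
\|UV^\top-\Xs\|_F^2=\|M-UT^\top\|_F^2+\|B_U^+\G x\|_2^2\le C\sigma^2/z\le C\sigma^2p/(p-rn).\qquad\Box
\]

\subsubsection{Proof of Lemma \ref{lem:der}}\label{sec:der}
It suffices to treat orthonormal $U$ with $U^\top\Delta=0$. Indeed, let $U=U_1S$ with $U_1$ orthonormal. For small $Y$, the matrix $U+Y$ has the same column space as
\[
U_1+(I-U_1U_1^\top)Y(S+U_1^\top Y)^{-1}.
\]
The first three derivatives of this expression at $Y=0$ are bounded in operator norm by absolute constants. The chain rule and polarization then give the general case of (b) and (c). For (a), $B_U$ is $B_{U_1}$ times a matrix with singular values in $[\frac12,2]$.

\paragraph{A fixed pair $(U,\Delta)$.}
Let $B=B_U$ and $s=k/\sqrt p$. The $q$-th smallest singular value $s_q$ of $B$ is at least the least singular value of its first $N-q+1$ columns. By Proposition \ref{prop:facts}(i),
\begin{equation}\label{eq:edge}
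s_q\ge\frac{k+q-1}{4\sqrt p}\qquad(1\le q\le N),
\end{equation}
except with probability $\sum_qe^{-(k+q-1)^2/(32p)}\le(32/z)e^{-kz/32}$. Set
\[
K=\begin{bmatrix}I&B/s\\B^\top/s&0\end{bmatrix},\qquad
K^{-1}=\begin{bmatrix}P_U&sB^{+\top}\\sB^+&-s^2(B^\top B)^{-1}\end{bmatrix},\qquad
E=\frac1s\begin{bmatrix}0&B_\Delta\\B_\Delta^\top&0\end{bmatrix}.
\]
By \eqref{eq:edge}, the singular values of $sB^+$ are at most $4k/(k+q-1)$. Hence
\[
\|K^{-1}\|\le C,\qquad\|K^{-1}\|_F\le C\sqrt k,\qquad\|K^{-1}\|_*\le Ck\ell .
\]
Let $H=|K^{-1}|^{1/2}$, so that $K^{-1}=H\Omega H$ with $\Omega$ orthogonal. Since $U^\top\Delta=0$, the matrix $B_\Delta$ is independent of $B$. It is distributed as a standard Gaussian matrix times a contraction. Proposition \ref{prop:facts}(ii) gives, except with probability $e^{-k/2}$,
\[
\|HEH\|\le C\sqrt{k\ell}/s=C\sqrt{\ell/z}.
\]
Now $P_{U+t\Delta}$ is the upper left block of $(K+tE)^{-1}$. The $i$-th derivative of this inverse at zero is $(-1)^ii!\,H\Omega(HEH\Omega)^iH$. For any $Y$ we have $\|HYH\|\le\|K^{-1}\|\|Y\|$, and H\"older's inequality for Schatten norms gives $\|HYH\|_F\le\|K^{-1}\|_F\|Y\|$. This proves (b).

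Condition on $B$ and $B_\Delta$. Apply Proposition \ref{prop:facts}(iii) with $y=C\eta^2k$ and $\xi=\G x$, for $x$ in a $\frac14$-net of the unit sphere of $\R^{mr+1}$. The choices $Q=\pm P_U$ and $Q=\pm P^{(i)}_{U,\Delta}$ give (c). The choice $Q=s^2B^{+\top}B^+$, which has trace at most $Ck$ and norm at most $C$, gives (a).

\paragraph{All pairs.}
Take an operator-norm net of the pairs $(U,\Delta)$, with mesh $\delta=\eta^{13}$. It has at most $(3/\delta)^{2rm}$ points. The hypotheses on $\eta$ allow a union bound over it, with total failure probability at most $\frac12e^{-\eta^2k}$.

By Proposition \ref{prop:facts}(i) and a $\frac12$-net, we also have $\|\G\|\le C\sqrt p$ and $\|B_Y\|\le C\sqrt p\,\|Y\|$ for all $Y$, except with probability $e^{-p}$. Then $\sigma_{\min}(B_U)\ge s/8$ for every orthonormal $U$. So $\|K^{-1}\|\le C$ and $\|E\|\le C/z$ everywhere.

Moving to the nearest net point changes $K^{-1}$ and $E$ by at most $C\delta/z$ in operator norm, and hence changes $P^{(i)}_{U,\Delta}$ by at most $C\delta z^{-4}$. The resulting change in $\|P^{(i)}_{U,\Delta}\|_F$ is at most $C\sqrt p\,\delta z^{-4}\le C\sqrt k$. The changes in (c), and in $z\|B_U^+\G\|^2$, are at most $C\delta z^{-5}\le C\eta$. So the bounds extend to all pairs. \hfill$\Box$

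\subsection{Proof of Theorem \ref{thm:sharp}}
Put $L=\frac{rm}6\log\frac nm$, so that $k_\star^3=8(r^2+2)n^2L$. By Theorem \ref{thm:main}, we may assume that \eqref{eq:p} fails. In both parts we then have
\begin{equation}\label{eq:regime}
z\to0,\qquad p\sim N\sim rn,\qquad \ell\sim\tfrac13\log\tfrac nm,\qquad L\sim\tfrac12rm\ell,\qquad L=O(kz^2).
\end{equation}
From here on, constants may depend on $\alpha$. Lemma \ref{lem:der} applies with $\eta$ a large constant times $z$, and we work on its event.

Let $\Pi_U$ be the projector onto the column space of $U$. Define the distance
\[
d(U,U')=\|\Pi_U-\Pi_{U'}\|_F/\sqrt2=\|\Pi_{U'}(I-\Pi_U)\|_F .
\]
We need two more lemmas, which are proved at the end of this section. The first gives the correlation structure of the landscape.

\begin{lemma}\label{lem:kernel}
Under \eqref{eq:regime}, with probability tending to one, uniformly over orthonormal $U,U'$,
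\[
\frac1k\ip{P_U}{P_{U'}}=\frac1{1+\nu\,d(U,U')^2/k}+O(\sqrt z).
\]
\end{lemma}

\begin{lemma}\label{lem:max}
Let $J\to\infty$, and let $Q_1,\dots,Q_J$ be symmetric and traceless with $\|Q_i\|_F=1$. Suppose that $\max_{i\ne i'}|\ip{Q_i}{Q_{i'}}|\to0$ and $\max_i\|Q_i\|\sqrt{\log J}\to0$. For standard Gaussian $\xi$, with probability tending to one,
\[
\max_i\xi^\top Q_i\xi\ge(2-o(1))\sqrt{\log J}.
\]
\end{lemma}

\paragraph{Second differences.}
Fix an orthonormal $U$ and a test frame of size $j$. Let $\tau=O(\sqrt z)$ satisfy $\kappa:=\tau\sqrt{j\nu/k}\le1$. With $O$ Haar distributed, define the traceless matrix
\[
Q=\E_O\,[P_{U+\tau\Delta_O}-P_U].
\]
Embed subspaces by $y(U')=\sqrt{\nu/(2k)}\,(\Pi_{U'}-\Pi_U)$. The kernel in Lemma \ref{lem:kernel} then becomes $1/(1+\|y-y'\|_F^2)$. Suppose that $y=y(U')$ and $y'=y(U'')$ both have norm $\kappa+O(\sqrt z)$. Expanding the kernel to second order gives
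\[
\tfrac1k\ip{P_{U'}-P_U}{P_{U''}-P_U}=(2-8\kappa^2)\ip y{y'}+2\kappa^4+4\ip y{y'}^2+O(\kappa^6+\sqrt z).
\]
We have $y(U+\tau\Delta_O)=\kappa e_O+O(\kappa\tau)$, where $e_O=(\Delta_OU^\top+U\Delta_O^\top)/\sqrt{2j}$. The unit vector $e_O$ has mean zero and is isotropic in a space of dimension $j^2$. Let $y_\parallel$ be the projection of $y$ onto that space. Averaging over $O$ once, and then twice, gives
\begin{align}
\tfrac1k\ip{Q}{P_{U'}-P_U}&=2\kappa^4+4\kappa^2\|y_\parallel\|_F^2/j^2+O(\kappa^6+\sqrt z),\label{eq:cov}\\
\tfrac1k\|Q\|_F^2&=2\kappa^4(1+2/j^2)+O(\kappa^6+\sqrt z).\label{eq:var}
\end{align}

\paragraph{Proof of part (a).}
Suppose some second-order point has $UV^\top\ne\Xs$. By Proposition \ref{prop:red}(ii), take it to be a second-order point of $f$ with $U$ orthonormal. Then $x\ne0$, and Lemma \ref{lem:opt} applies with $\varepsilon=O(\sqrt{z\ell})=o(1)$. So there are a test frame and a unit vector $\hat x$ with
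\begin{equation}\label{eq:S}
\mathcal S:=\tfrac1k(\G\hat x)^\top\bar Q\,(\G\hat x)\ge1-o(1),\qquad\text{where }\bar Q=\tfrac12\E_OP^{(2)}_{U,\Delta_O}.
\end{equation}
We show that this fails simultaneously for all $U$, all test frames and all $\hat x$.

Take $\tau=\sqrt z/\ell^2$, so that $\kappa\le\ell^{-2}$. Taylor's theorem and Lemma \ref{lem:der}(b) give
\[
\|\bar Q-Q/\tau^2\|_F\le C\tau\sqrt k(\ell/z)^{3/2}=o(\sqrt k/z).
\]
Also $\sqrt{\kappa^6+\sqrt z}/\tau^2=o(1/z)$. So \eqref{eq:var} and Lemma \ref{lem:der}(b) give
\[
\|\bar Q\|_F\le\nu\sqrt{2(j^2+2)/k}+o(\sqrt k/z),\qquad\|\bar Q\|\le C\ell/z .
\]

Choose an operator-norm net of orthonormal matrices $U$, with mesh $\sqrt z/\ell^2$. At each net point choose $\ell^{-2}$-nets of the test frames, in operator norm, and of the unit vectors $\hat x$. The logarithm of the total number of choices is at most $rm(\ell/2+O(\log\ell))\sim L$.

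A test frame at $U$ is within $O(\|U-U_0\|)$ of a test frame at a nearby $U_0$. By Lemma \ref{lem:der}(c), rounding to the nets therefore changes $\mathcal S$ by at most
\[
Cz(\ell/z)^{3/2}\sqrt z/\ell^2+Cz(\ell/z)\ell^{-2}=o(1).
\]
Condition on the matrices $B_U$. Apply Proposition \ref{prop:facts}(iii) with $y=(1+o(1))L$, and take a union bound over the nets. Since $L=O(kz^2)$, with probability tending to one,
\[
\sup\mathcal S\le\frac2k\,n\sqrt{\frac{2(r^2+2)L}{k}}+o(1)=(k_\star/k)^{3/2}+o(1)\le\alpha^{-3/2}+o(1).
\]
This contradicts \eqref{eq:S}. \hfill$\Box$

\paragraph{Proof of part (b).}
Rescale so that $M=\Us/\sqrt r$ with $\Us$ orthonormal. Then $b=\G M$ is standard Gaussian and independent of the projectors. Condition on the projectors, on the events of Lemma \ref{lem:der}(b) and Lemma \ref{lem:kernel}. Here $k\sim\alpha k_\star$, and $L$ is of the same order as $kz^2$.

Let $\gamma=\alpha^3+\varepsilon/2$. Let $\kappa$ be a small constant, and put $\rho=\kappa\sqrt{k/\nu}$, so that $k\rho^2/r\sim\kappa^2kz$. Below, the constants in $O(\cdot)$ do not depend on $\kappa$. The function $F(U)=\min_Vf(U,V)$ is a continuous function of the column space of $U$. We will find many balls of radius $\rho$ on whose boundary $F$ exceeds its value at the center.

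\emph{Step 1: centers.} Represent subspaces orthogonal to $\Us$ as graphs of matrices $Y\in\R^{(m-2r)\times r}$ with $\|Y\|\le1$. In this chart $d\ge\|Y-Y'\|_F/2$. By \eqref{eq:vol}, there are
\[
\big(c/(\ell\sqrt z)\big)^{r(m-2r)}=e^{(1-o(1))L}
\]
such subspaces at mutual distance at least $\ell\sqrt{k/\nu}$. Call them centers, and split them into groups of size $J=\lceil e^{\gamma L}\rceil$. There are $e^{(1-\gamma-o(1))L}$ complete groups. Fix one of them.

\emph{Step 2: a center with large curvature.} For each center $U$, let $Q_U$ be the matrix $Q$ built from the test frame $(\Us,I_r)$, with $\tau=\kappa\sqrt{k/N}$. It has norm at most one. For distinct centers, Lemma \ref{lem:kernel} gives $\ip{Q_U}{Q_{\tilde U}}=o(k)$. By \eqref{eq:var}, Lemma \ref{lem:max} applies to the normalized matrices $Q_U/\|Q_U\|_F$. So, with probability tending to one, some center in the group satisfies
\begin{equation}\label{eq:top}
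b^\top Q_Ub\ge t_U-o(kz),\qquad t_U:=2\|Q_U\|_F\sqrt{\log J}.
\end{equation}
By \eqref{eq:var} and the definition of $k_\star$,
\begin{equation}\label{eq:t}
t_U=\big(1+O(\kappa^2)+o(1)\big)\sqrt{\gamma/\alpha^3}\ \frac{k\rho^2}{r}.
\end{equation}

\emph{Step 3: the whole boundary is raised.} A subspace at distance $\rho$ from $U$ has an orthonormal basis $U'$ with $\|U'-U\|_F\le\sqrt2\rho=O(\sqrt{rz})$. By \eqref{eq:vol}, these bases have an operator-norm net of mesh $\sqrt z/\ell$ and size $(C\ell)^{rm}=e^{o(L)}$.

Write $D=P_{U'}-P_U$ and $\mu=\kappa^4$. Apply Proposition \ref{prop:facts}(iii) to every center in the group and every point of its net. With probability tending to one,
\begin{equation}\label{eq:tilt}
b^\top(Q_U-\mu D)b\le2\|Q_U-\mu D\|_F\sqrt{\log J}+o(kz)
\end{equation}
for all of them. Let $\beta=\ip{Q_U}{D}/\|Q_U\|_F^2$. Lemma \ref{lem:kernel} gives $\|D\|_F^2\le2k\kappa^2+o(k)$. Using $\sqrt{1+u}\le1+u/2$, we get
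\[
\|Q_U-\mu D\|_F\le\|Q_U\|_F\big(1-\mu\beta+O(\mu^2/\kappa^2)\big).
\]
Subtract \eqref{eq:tilt} from \eqref{eq:top} and divide by $\mu$. For the center found in Step 2, this gives
\begin{equation}\label{eq:raise}
b^\top Db\ge t_U\big(\beta-O(\kappa^2)\big)-o(kz).
\end{equation}
By Lemma \ref{lem:der}, rounding $U'$ to the net changes $b^\top Db$ by $O(kz/\sqrt\ell)$ and changes $\beta$ by $o(1)$. So \eqref{eq:raise} holds on the whole boundary.

To bound $\beta$, put $\theta=\|\Pi_{U'}\Us\|_F^2/\rho^2$. Since $\Us$ is orthogonal to $U$, we have $0\le\theta\le1$. Moreover,
\[
\frac{\|y_\parallel\|_F^2}{\kappa^2}=\frac{\|U^{\star\top}\Pi_{U'}U\|_F^2}{\rho^2}=\theta-\frac{\|U^{\star\top}\Pi_{U'}(I-\Pi_U)\|_F^2}{\rho^2}\ge\theta-\rho^2 .
\]
As $\rho^2/r^2\to0$, equations \eqref{eq:cov} and \eqref{eq:var} yield
\begin{equation}\label{eq:beta}
\beta\ge\frac{r^2+2\theta}{r^2+2}-O(\kappa^2)-o(1)\ge\max\{\theta,\tfrac13\}-O(\kappa^2)-o(1).
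\end{equation}

\emph{Step 4: the barrier exceeds the pull of the target.} Let $d(U,U')\le\rho$ and $Y=U'T^\top$. Lemma \ref{lem:der}(c) gives
\[
\ip{M-Y}{\Sigma_{U'}(M-Y)}\ge\ip{M}{\Sigma_{U'}M}-2\big(\|\Pi_{U'}M\|_F+Cz\big)\|Y\|_F+(1-Cz)\|Y\|_F^2 .
\]
Minimize the right side over $\|Y\|_F$, and use $\|\Pi_{U'}M\|_F^2\le\rho^2/r=O(z)$. We obtain
\begin{equation}\label{eq:F}
F(U')\ge b^\top P_{U'}b-k\|\Pi_{U'}M\|_F^2-o(kz).
\end{equation}
Taking $T=0$ shows that $F(U)\le b^\top P_Ub$. On the boundary, \eqref{eq:t}, \eqref{eq:raise}, \eqref{eq:beta} and \eqref{eq:F} therefore give
\[
F(U')-F(U)\ge\frac{k\rho^2}r\Big(\sqrt{\gamma/\alpha^3}\,\max\{\theta,\tfrac13\}-\theta-O(\kappa^2)-o(1)\Big).
\]
Since $\gamma>\alpha^3$, this is positive once $\kappa$ is small enough.

So $F$ has a local minimum inside the ball. Together with its optimal $V$, this is a local minimum of $f$. By \eqref{eq:F} its value is at least $(1-o(1))k>0$, while the global minimum is zero. By Proposition \ref{prop:red}(i) and (iii), its product has rank $r$ and gives a spurious local minimum of $f+g$.

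Each group succeeds with probability $1-o(1)$, uniformly over the groups. By Markov's inequality, at least half of the groups succeed with probability $1-o(1)$. The balls are disjoint, so the resulting products have distinct column spaces. Their number is $e^{(1-\gamma-o(1))L}\ge e^{(1-\alpha^3-\varepsilon)L}$. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:kernel}}
\paragraph{The mean.}
Fix $U,U'$, with principal angles $\Theta$ and distance $d=\|\sin\Theta\|_F$. In principal bases,
\[
B_{U'}=B_U(\cos\Theta\otimes I_\nu)+\Gamma(\sin\Theta\otimes I_\nu),
\]
where $\Gamma$ is an independent standard Gaussian matrix. Let $u$ be a uniformly random unit vector in the range of $P_U$. Then $\E\ip{P_U}{P_{U'}}=k\,\E\,u^\top P_{U'}u$.

Apply a uniformly random rotation that takes $u$ to the last coordinate vector. The matrix $\Gamma$ remains standard and independent. The last row of $B_U$ becomes zero. Its other rows form a left-orthogonally invariant matrix $B_0$, whose Gram matrix is Wishart with $p$ degrees of freedom. Comparing Wishart densities, $B_0$ has density $\omega\propto\det(B_0^\top B_0)^{1/2}$ with respect to the standard Gaussian law on $\R^{(p-1)\times N}$.

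Under the standard law, this determinant is a product of independent variables $\chi^2_k,\dots,\chi^2_{p-1}$. Since $(\E\chi_q)^2\ge q-1$, under that law
\[
\E\,\omega^2\le\prod_{q=k}^{p-1}\frac q{q-1}\le\frac Cz .
\]
Let $a$ be the last row of $B_{U'}$, and let $B_0'$ consist of its other rows. The Sherman--Morrison formula gives
\[
u^\top P_{U'}u=\frac1{1+a^\top(B_0'^\top B_0')^{-1}a}.
\]
Under the standard law, $B_0'$ is standard Gaussian and independent of $a$. So the quadratic form is distributed as $\|a\|_2^2/\chi_k^2$.

Assume $d>0$, the case $d=0$ being trivial. The variables $\chi_k^2/k$ and $\|a\|_2^2/(\nu d^2)$ have mean one, and variances at most $2/k$ and $2/\nu$. For all positive $t,v_1,v_2$,
\[
\Big|\frac{v_1}{v_1+tv_2}-\frac1{1+t}\Big|\le C\big(|v_1-1|+|v_2-1|\big).
\]
By Cauchy--Schwarz against $\omega$, the true mean of $u^\top P_{U'}u$ differs from $1/(1+\nu d^2/k)$ by at most $Cz^{-1/2}(k^{-1/2}+\nu^{-1/2})$. This is $O(\sqrt z)$, because \eqref{eq:regime} implies $k\ge cz^{-2}$ and $\nu\ge cz^{-3}$.

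\paragraph{Concentration.}
Let $B,\tilde B$ be injective $p\times N$ matrices, and let $P,\tilde P$ be the projectors onto the complements of their ranges. Then
\[
\|P-\tilde P\|_F=\sqrt2\,\|\tilde P(B-\tilde B)B^+\|_F .
\]
Consider the set where $B_U$ and $B_{U'}$ both have least singular value at least $k/(4\sqrt p)$. It has probability at least $1-2e^{-kz/32}$. On it, $\ip{P_U}{P_{U'}}$ is a $Cz^{-1/2}$-Lipschitz function of $(B_U,\Gamma)$.

Extend this function to a $[0,k]$-valued one with the same Lipschitz constant, and apply Gaussian concentration. A deviation of $Ck\sqrt z$ from the mean then has probability at most $Ce^{-ckz}$. Since $kz\gg rm\ell$, we may take a union bound over all pairs from an operator-norm net of mesh $z^2$. Both terms compared in the lemma are $O(1/z)$-Lipschitz in $U$ and $U'$, the left one by Lemma \ref{lem:der}(b). So the estimate extends to all pairs. \hfill$\Box$

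\subsubsection{Proof of Lemma \ref{lem:max}}
Fix $0<a<1$ and let $t=2\sqrt{a\log J}$. For $|u|=O(\sqrt{\log J})$,
\[
\log\E e^{u\xi^\top Q_i\xi}=-\tfrac12\log\det(I-2uQ_i)=(1+o(1))u^2 .
\]
The G\"artner--Ellis theorem gives $\Pr(\xi^\top Q_i\xi\ge t)=J^{-a+o(1)}$, uniformly in $i$. By Proposition \ref{prop:facts}(iii), applied to $Q_i+Q_{i'}$, two distinct such events occur together with probability at most $J^{-2a+o(1)}$. By the second moment method, at least one of the events occurs with probability $J^{-o(1)}$.

Gaussian concentration gives $\max_i\|Q_i\xi\|_2\le2$ except with probability $1/J$. So the set
\[
\mathcal E=\{\xi:\ \xi^\top Q_i\xi\ge t\text{ and }\|Q_i\xi\|_2\le2\text{ for some }i\}
\]
has Gaussian measure $J^{-o(1)}$. By the Gaussian isoperimetric inequality, with probability tending to one, $\xi$ lies within distance $\delta=o(\sqrt{\log J})$ of $\mathcal E$. In that case, for some $i$,
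\[
\xi^\top Q_i\xi\ge t-4\delta-\|Q_i\|\delta^2=t-o(\sqrt{\log J}).
\]
Letting $a\uparrow1$ completes the proof. \hfill$\Box$

\section{What About Saddle Points?}
Our positive results cover all second-order points, so they also constrain saddles. In particular, the consequence for gradient descent drawn in \cite{PKCS} under RIP remains true near the information limit.

\begin{corollary}
Let $\sigma=0$ and $\lambda>0$. On the event of Theorem \ref{thm:main}, or of Theorem \ref{thm:sharp}(a), the Hessian of $f+g$ has a negative eigenvalue at every critical point with $UV^\top\ne\Xs$. Moreover, fix a bounded set of starting points and a sufficiently small step size. From almost every point of that set, gradient descent converges to a factorization of $\Xs$.
\end{corollary}
\begin{proof}
The first claim restates the theorems. On the events used in their proofs, $B_U$ is injective and $\Sigma_U\succ0$ for every orthonormal $U$. So $\A$ annihilates no nonzero matrix of rank at most $r$. Together with the identity
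\[
\|U^\top U+V^\top V\|_F^2=\|U^\top U-V^\top V\|_F^2+4\|UV^\top\|_F^2,
\]
this shows that $f+g$ has compact sublevel sets.

With a small step size the iterates stay in one such set. They converge to a critical point, because $f+g$ is a polynomial \cite{AMA}. We may modify $f+g$ far from that set so that its gradient is globally Lipschitz. Then, by \cite{LSJR}, the starting points that converge to a critical point with a negative Hessian eigenvalue form a null set.
\end{proof}

The corollary gives no rate of convergence. Below the threshold, Theorem \ref{thm:sharp}(b) shows that spurious local minima exist. It does not decide whether randomly initialized descent is attracted to them.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
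\bibitem{BNS} S. Bhojanapalli, B. Neyshabur, and N. Srebro. Global optimality of local search for low rank matrix recovery. arXiv:1605.07221.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BM} S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.}, 103, 2005.
\bibitem{CP} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.
\bibitem{DGM} D. Donoho, M. Gavish, and A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. \emph{PNAS}, 110, 2013.
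\bibitem{Frieze} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81, 1990.
\bibitem{GJZ} R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. \emph{ICML}, 2017.
\bibitem{GP} G. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10, 1973.
\bibitem{LSJR} J. Lee, M. Simchowitz, M. Jordan, and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{McRae} A. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
\bibitem{MZ} A. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
\bibitem{PKCS} D. Park, A. Kyrillidis, C. Caramanis, and S. Sanghavi. Non-square matrix sensing without spurious local minima via the Burer-Monteiro approach. arXiv:1609.03240.
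\bibitem{PS} R. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16, 1970.
\bibitem{RG} E. Romanov and M. Gavish. Near-optimal matrix recovery from random linear measurements. \emph{PNAS}, 115, 2018.
\bibitem{SZ} D. St\"oger and Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
\bibitem{TW} J. Tanner and K. Wei. Normalized iterative hard thresholding for matrix completion. \emph{SIAM J. Sci. Comput.}, 35, 2013.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zhang} R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790.
\bibitem{ZLTW} Z. Zhu, Q. Li, G. Tang, and M. Wakin. Global optimality in low-rank matrix optimization. \emph{IEEE Trans. Signal Process.}, 66, 2018.
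\end{thebibliography}
\end{document}
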